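\documentclass[10pt,onecolumn,oneside]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{maintheorem}{Main theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\allowdisplaybreaks

\title{The number of random bits needed to generate a continuous random vector with high accuracy in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\tableofcontents
\newpage
\maketitle

\begin{abstract}
A random vector $X\in\R^d$ with density $f$ is to be generated from fair coin flips with an $\ell_p$-error below $\epsilon$. Devroye and Gravel proved that this takes at least $H(f)-\log_2V$ flips on average, where $V$ is the volume of a ball of radius $\epsilon$. We find the term that is missing from their bound in high dimension. Fix $1\le p<\infty$, and suppose that the differential entropy $H(f)$ and the entropy of $\lfloor X\rfloor$ are finite. Then the optimal expected number of flips is $H(f)-\log_2V+\E\,\Psi(Vf(X))$, up to an error that vanishes when first $\epsilon\to0$ and then $d\to\infty$. The function $\Psi$ is explicit and invariant under doubling of its argument. It always exceeds $1.467$, and its maximum is $\frac12+\frac73\ln2-\frac12\ln3=1.5680\ldots$ We also give a variational lower bound that contains the bound of Devroye and Gravel and is within two bits of the optimum for every distribution, norm, dimension and accuracy.
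\end{abstract}

\section*{List of symbols}

\begin{enumerate}
\item $X\in\R^d$ is the target, $\mu$ is its law, and $f$ is its density when there is one.
\item $H$ is the binary entropy or the binary differential entropy.
\item $B(y)=\{x\colon\|x-y\|<\epsilon\}$ is a ball and $V$ is its volume.
\item $|A|$ is the volume of a set $A$, and $|\rho|$ is the total mass of a measure $\rho$.
\item $T$ is the number of random bits used, and $T^\star$ is the infimum of $\E(T)$.
\item $\mathcal L=H(f)-\log_2V$ is the lower bound of Devroye and Gravel.
\item $f_h$ is $f$ averaged over each cube of the grid of side $h$, and $D_h=\int f\log_2(f/f_h)$.
\item $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $G$ is a standard normal vector.
\item $o_{\mathrm p}(1)$ is a term that tends to zero in probability.
\end{enumerate}

\section{Introduction}\label{sect_intro}

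Suppose that the only source of randomness is a device \texttt{RandomBit} which delivers independent fair bits. Knuth and Yao \cite{KY} determined how many bits a discrete variate costs: the optimal expected number lies between the entropy and the entropy plus two. A continuous variate can only be approximated. We use the model of Devroye and Gravel \cite{DG}, in which the error is measured by the Wasserstein $L_\infty$-metric.

\begin{definition}[sampling algorithm]
Fix a norm on $\R^d$ and $\epsilon>0$. A sampling algorithm for $X$ reads an almost surely finite number $T$ of random bits and returns a function $Y$ of these bits. It is required that $Y$ can be coupled with $X$ so that $\|X-Y\|<\epsilon$ almost surely. We write $T^\star$ for the infimum of $\E(T)$ over all such algorithms.
\end{definition}

Only random bits are counted, and computation is unrestricted. We say that $X$ satisfies R\'enyi's condition if $H(\lfloor X_1\rfloor,\ldots,\lfloor X_d\rfloor)<\infty$. For a density $f$ with this property and the $\ell_p$-norm, the main theorem of \cite{DG} is
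\begin{equation}\label{eq_DG}
T^\star\ge\mathcal L=H(f)+d\log_2\Big(\frac1\epsilon\Big)-\log_2V_{d,p},
\end{equation}
where $V_{d,p}=2^d\Gamma(1+1/p)^d/\Gamma(1+d/p)$ is the volume of the unit ball.

As $\epsilon\to0$, the upper bound in \cite{DG} exceeds $\mathcal L$ by two bits when $p=\infty$, and by an amount linear in $d$ when $p<\infty$. Quantization theory narrows the second gap. For regular densities and cells of small diameter, Posner and Rodemich \cite{PR} showed that the least entropy of a partition exceeds the volume bound by a constant between $0$ and $\log_2e=1.4426\ldots$ Ling and Li \cite{LL} built randomized quantizers with bounded error whose excess at high resolution is at most $\log_2e$. A good quantizer followed by the method of Knuth and Yao thus leaves $T^\star-\mathcal L$ somewhere in $[0,2+\log_2e]$. Moreover, a lower bound through the entropy of the output, which is how (\ref{eq_DG}) is proved, cannot gain more than $\log_2e$ bits in this regime.

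We determine $T^\star-\mathcal L$ in high dimension. Put $\ell(z)=z-\ln z$, and for $s\ge1$ let $\zeta(s)$ be the solution of $\ell(z)=s$ in $(0,1]$. For $1\le b\le2$, start from $s_0=\ell(b)$ and define
\begin{gather}
z_n=\max\big\{\zeta(s_n),\ \ell(3/4)+\ln2-s_n\big\},\qquad s_{n+1}=s_n+z_n-\ln2,\label{eq_rec}\\
\Psi(b)=\log_2b+\frac1b\sum_{n=0}^\infty\frac{z_n}{2^n}.\label{eq_Psi}
\end{gather}
We will see that the rule $\Psi(2m)=\Psi(m)$ extends $\Psi$ continuously to $(0,\infty)$.

\begin{maintheorem}
Fix $1\le p<\infty$. There are numbers $\delta_d\to0$, depending only on $p$ and $d$, with the following property. If $X\in\R^d$ has a density $f$, satisfies R\'enyi's condition and has $H(f)>-\infty$, then for the $\ell_p$-norm
\[
\limsup_{\epsilon\to0^+}\Big|\,T^\star-\mathcal L-\E\,\Psi\big(\epsilon^dV_{d,p}f(X)\big)\Big|\le\delta_d.
\]
Furthermore,
\[
1.467<\min\Psi<1.472\qquad\text{and}\qquad\max\Psi=\tfrac12+\tfrac73\ln2-\tfrac12\ln3=1.5680\ldots
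\]
\end{maintheorem}

So for large $d$ and small $\epsilon$, the bound (\ref{eq_DG}) improves by more than $\log_2e$ bits for every such density, and the improved bound is asymptotically attained. The upper half of the theorem holds for all norms. The lower half fails for $p=\infty$, since the uniform law on $[0,1]^d$ with $2\epsilon=2^{-k}$ gives equality in (\ref{eq_DG}).

Our second result involves no limit. Theorem \ref{thm_two} gives a lower bound $\mathcal E$ that contains (\ref{eq_DG}) and satisfies $\mathcal E\le T^\star\le\mathcal E+2$ for every law on $\R^d$, every norm and every $\epsilon$. Its closest relatives are in coding. Cardinal, Fiorini and Joret \cite{CFJ} showed that greedy set cover minimizes entropy to within $\log_2e$ bits. Flamich, Hill, Alajaji and Linder \cite{FHAL} characterized the rate of variable-length lossy codes to within $\log_2e+1$ bits by a variational formula. What theorem \ref{thm_two} adds is that the loss from covering and the two bits of Knuth and Yao do not accumulate: two bits pay for both.

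A sampler is more constrained than a code. A codeword of length $k$ may be used with any probability, whereas a leaf of depth $k$ must carry a mass of exactly $2^{-k}$. This constraint produces the recursion (\ref{eq_rec}).

Section \ref{sect_any} deals with arbitrary norms and dimensions, and section \ref{sect_high} proves the main theorem. Borrowed tools are credited where they are used.

\section{Generation in an arbitrary norm}\label{sect_any}

In section \ref{sect_trees} we translate algorithms into decompositions of $\mu$. Section \ref{sect_greedy} contains the two-bit theorem, and section \ref{sect_discr} applies it to cubes. Rescaling a norm amounts to changing $\epsilon$, so we assume throughout that $\|\cdot\|\ge\|\cdot\|_\infty$, as is true of the $\ell_p$-norms.

\subsection{Trees and decompositions of measures}\label{sect_trees}

A \emph{piece} is a nonzero measure concentrated on some ball $B(y)$. It is \emph{dyadic of depth $k$} if its mass is $2^{-k}$ for an integer $k\ge0$, and its cost is then $k2^{-k}$. For a measure $\rho$ with $|\rho|\le1$, let $C(\rho)$ be the infimum of the total cost over all ways of writing $\rho$ as a countable sum of dyadic pieces. The function $C$ is countably subadditive.

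\begin{lemma}\label{lem_tree}
We have $T^\star=C(\mu)$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem_tree}]
An algorithm is a binary tree whose leaves $u$ have depths $k_u$ and outputs $y_u$, with $\sum_u2^{-k_u}=1$. Given the coupling $(X,Y)$, draw the leaf from its conditional law given $Y$. Then $\mu_u=\PP\{X\in\cdot\,,\text{ the leaf is }u\}$ has mass $2^{-k_u}$ and is concentrated on $B(y_u)$. These pieces sum to $\mu$ and their total cost is $\E(T)$.

Conversely, the depths in a decomposition of $\mu$ satisfy Kraft's equality, so they are the depths of the leaves of a tree. Output the center of the ball at each leaf, and let $X$ have the normalized piece as its conditional law there.
\end{proof}

\subsection{A greedy algorithm and a universal lower bound}\label{sect_greedy}

Call a Borel function $\psi$ \emph{admissible} for $\rho$ if its negative part is $\rho$-integrable and
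\[
\int\psi\,d\sigma\le|\sigma|\log_2\frac1{|\sigma|}\qquad\text{for every piece }\sigma\le\rho.
\]
Let $\mathcal E(\rho)$ be the supremum of $\int\psi\,d\rho$ over admissible $\psi$. If $\mu$ has density $f$, then
\begin{equation}\label{eq_piece}
\int\frac{d\sigma}{Vf}\le1\qquad\text{for every piece }\sigma\le\mu.
\end{equation}
When $H(f)$ is finite, Jensen's inequality shows that $\log_2(1/(Vf))$ is admissible, and so $\mathcal E(\mu)\ge\mathcal L$.

\begin{algorithm}[H]
\caption{Greedy dyadic decomposition of $\rho$}\label{alg_greedy}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\While{some ball $B$ has $\rho(B)\ge2^{-k}$}
\State Create the piece $\sigma=2^{-k}\rho(\cdot\cap B)/\rho(B)$.
\State $\rho\leftarrow\rho-\sigma$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_two}
For every norm, every $\epsilon>0$ and every measure $\rho$ on $\R^d$ with $|\rho|\le1$,
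\[
\mathcal E(\rho)\le C(\rho)\le\mathcal E(\rho)+2|\rho|.
\]
In particular $\mathcal E(\mu)\le T^\star\le\mathcal E(\mu)+2$. The constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}[Proof of theorem \ref{thm_two}]
Summing the admissibility inequality over the pieces of a decomposition gives the lower bound.

For the upper bound we use dual fitting, as in Chv\'atal's analysis of greedy set cover \cite{Ch}. Let $\rho_k=g_k\rho$, with $0\le g_k\le1$, be what remains after stage $k$ of procedure \ref{alg_greedy}. Each stage is finite, and $\rho_k(B)<2^{-k}$ for every ball $B$. The decreasing limit of the $\rho_k$ therefore vanishes. Hence the pieces sum to $\rho$, and their total cost is $\sum_{k\ge0}|\rho_k|=\int\sum_kg_k\,d\rho$.

Let $\sigma\le\rho$ be any piece, and write $|\sigma|=s2^{-n}$ with $1\le s<2$ and $n\ge0$ an integer. Since $\int g_k\,d\sigma\le\min\{|\sigma|,2^{-k}\}$,
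\[
\int\sum_kg_k\,d\sigma\le n|\sigma|+2^{1-n}=|\sigma|\Big(\log_2\frac1{|\sigma|}+\log_2s+\frac2s\Big).
\]
The function $\log_2s+2/s$ is convex in $\log s$ and equals $2$ at $s=1$ and $s=2$. Thus $\sum_kg_k-2$ is admissible, which proves the upper bound.

Finally, let $\mu$ consist of two distant atoms of irrational masses $t$ and $1-t$. Each atom is a piece, so $\mathcal E(\mu)\le H(t,1-t)$, which tends to $0$ with $t$. Every tree for $\mu$ is infinite, so $\PP\{T>k\}\ge2^{-k}$ for all $k\ge0$ and $T^\star\ge2$.
\end{proof}

\subsection{Discretization}\label{sect_discr}

\begin{corollary}\label{cor_cube}
If $0<|\rho|\le1$ and $\rho$ is concentrated on a cube of side $h$, then
\[
C(\rho)\le|\rho|\Big(\log_2\frac{(h+2\epsilon)^d}{V|\rho|}+2\Big).
\]
\end{corollary}

\begin{proof}[Proof of corollary \ref{cor_cube}]
The function $m(y)=\rho(B(y))$ vanishes outside a cube of side $h+2\epsilon$ and has integral $V|\rho|$. For admissible $\psi$, Fubini's theorem and Jensen's inequality give
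\[
\int\psi\,d\rho=\frac1V\int\!\!\int_{B(y)}\psi\,d\rho\,dy\le\frac1V\int m\log_2\frac1m\le|\rho|\log_2\frac{(h+2\epsilon)^d}{V|\rho|}.
\]
Now apply theorem \ref{thm_two}.
\end{proof}

When $H(f)$ is finite, we have $D_h=H(f_h)-H(f)$. Summing over the cubes of the grid then gives
\begin{equation}\label{eq_plus2}
\mathcal L\le T^\star\le\mathcal L+2+D_h+d\log_2(1+2\epsilon/h).
\end{equation}
By a theorem of R\'enyi \cite{Re} and Csisz\'ar, recalled in \cite[section 3.1]{DG}, R\'enyi's condition and $H(f)>-\infty$ imply that $H(f)$ is finite and
\begin{equation}\label{eq_renyi}
D_{1/n}\to0\qquad\text{as }n\to\infty.
\end{equation}
Under these conditions $\limsup_{\epsilon\to0}(T^\star-\mathcal L)\le2$ in every norm and dimension. This already removes the linear growth in $d$ left open in \cite[section 3.4]{DG}.

\section{Generation in high dimension}\label{sect_high}

Section \ref{sect_cover} shows that $\ell_p$-balls in high dimension cannot cover space appreciably faster than randomly placed balls. This restricts the law of $T$, and section \ref{sect_psi} finds the best law that obeys the restriction. Sections \ref{sect_lower} and \ref{sect_upper} turn the solution into a lower bound and an algorithm.

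\subsection{Partial coverings by balls}\label{sect_cover}

Partial coverings were studied by Erd\H{o}s, Few and Rogers \cite{EFR}. Hoehner and Kur \cite{HK} proved that antipodal arrangements of spherical caps do asymptotically no better than random ones, and Mulgund \cite{Mu} found a sharp comparison for Gaussian half-spaces with a common threshold. We need versions for unequal thresholds and for $\ell_p$-balls. They serve here only as tools, and we include their proofs. The first uses the interpolation of Plackett \cite{Pl} and Slepian \cite{Sl}.

\begin{lemma}\label{lem_half}
For every $\eta\in(0,1)$ there is $a_0$ such that, in any dimension, for finitely many Euclidean unit vectors $u_i$ and numbers $a_i\ge a_0$,
\[
\PP\{\langle G,u_i\rangle\le a_i\text{ for all }i\}\ge e^{-\theta}-\eta,\qquad\text{where }\theta=\sum_i\bar\Phi(a_i).
\]
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem_half}]
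We may assume $\theta\le\ln(1/\eta)$ and $a_0\ge1$. Write $\pi_i=\bar\Phi(a_i)$ and $r_{ij}=\langle u_i,u_j\rangle$. With further independent standard normals $G_i'$, let
\[
P(s)=\PP\{\sqrt s\,\langle G,u_i\rangle+\sqrt{1-s}\,G_i'\le a_i\text{ for all }i\}.
\]
This function is continuous on $[0,1]$, and $P(0)=\prod(1-\pi_i)\ge e^{-\theta}-\theta\bar\Phi(a_0)$. For $s<1$, Plackett's identity reads $P'(s)=\sum_{i<j}r_{ij}P_{ij}$ with $P_{ij}=\partial^2P/\partial a_i\partial a_j$. Here $P_{ij}$ lies between $0$ and the value at $(a_i,a_j)$ of the bivariate normal density with correlation $sr_{ij}$. We bound $P'$ in two ways.

First let $s\ge1/2$. Suppose $r_{ij}<0$, and put $r=-sr_{ij}$. The bivariate density equals $\sqrt t\,e^{-At}/(2\pi)$, where $t=1/(1-r^2)\ge1$ and $A=(a_i^2+a_j^2)/2+ra_ia_j\ge1$. This expression decreases in $t$. Since $\varphi(a)/a\le2\bar\Phi(a)$ for $a\ge1$,
\[
|r_{ij}|P_{ij}\le2re^{-ra_ia_j}\varphi(a_i)\varphi(a_j)\le\frac{\varphi(a_i)\varphi(a_j)}{a_ia_j}\le4\pi_i\pi_j.
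\]
Therefore $P'(s)\ge-2\theta^2$ on $[1/2,1)$.

Next let $s\le1-\beta$, where $0<\beta<1/2$. Put $c_i=(a_i-\sqrt s\langle G,u_i\rangle)/\sqrt{1-s}$ and $v_i=\varphi(c_i)/\Phi(c_i)$. Then $P=\E\prod_l\Phi(c_l)$ and $P_{ij}=(1-s)^{-1}\E\big(v_iv_j\prod_l\Phi(c_l)\big)$. The matrix $(r_{ij})$ is positive semidefinite, so $\sum_{i<j}r_{ij}v_iv_j\ge-\frac12\sum_iv_i^2$. Also $\varphi^2/\Phi\le C_0\bar\Phi^{3/2}$ on $\R$ for an absolute constant $C_0$. Hence
\[
P'(s)\ge-\frac{C_0}{2\beta}\sum_i\E\,\bar\Phi(c_i)^{3/2}.
\]
We have $\E\,\bar\Phi(c_i)=\pi_i$. The number $\E\,\bar\Phi(c_i)^2$ is the probability that two standard normals with correlation $s$ both exceed $a_i$. By considering their sum, it is at most $\bar\Phi\big(a_i\sqrt{2/(2-\beta)}\big)\le\gamma\pi_i$, where $\gamma=\gamma(a_0,\beta)\to0$ as $a_0\to\infty$. The Cauchy--Schwarz inequality gives $P'(s)\ge-C_0\theta\sqrt\gamma/(2\beta)$.

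Altogether $P(1)\ge e^{-\theta}-\theta\bar\Phi(a_0)-C_0\theta\sqrt\gamma/(2\beta)-2\theta^2\beta$. Take $\beta$ small and then $a_0$ large.
\end{proof}

In the next proof we move a uniform point by a small Gaussian step, at which scale each ball acts like a half-space. The idea is suggested by the characterization of Poisson processes through invariance under independent motions \cite{Li}. The expansion (\ref{eq_lan}) is an instance of Le Cam's local asymptotic normality.

\begin{lemma}\label{lem_cover}
Fix $1\le p<\infty$. There are numbers $\alpha_d\to0$ such that any $M$ $\ell_p$-balls of volume $V$ cover at most a fraction $1-e^{-\theta}+\alpha_d$ of any cube $Q\subset\R^d$ of side $h$, where $\theta=MV/h^d$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem_cover}]
Fix a small $\eta>0$. It suffices to obtain an error $O(\eta\ln(1/\eta))$ for large $d$, and we may assume $\theta\le\ln(1/\eta)$. Let $\kappa(w)=|w|^p/p$, $K(x)=\sum_i\kappa(x_i)$ and $t(x)=K(x)-d/p$. By scaling, take $B(0)=\{x\colon t(x)<0\}$, so that
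\begin{equation}\label{eq_shell}
|\{x\colon t(x)<t\}|=V(1+pt/d)^{d/p}\qquad\text{for }t\ge-d/p.
\end{equation}
Let $\xi$ be independent of $G$, with i.i.d.\ coordinates whose density is proportional to $e^{-\kappa}$. Put $J=\E\,\kappa'(\xi_1)^2$ and $\tau=a/\sqrt{Jd}$, where $a$ is a large constant. For almost every $z$ with $0\le t(z)\le a^2$, define the half-space
\[
S_z=\Big\{g\colon-a\frac{\langle\nabla K(z),g\rangle}{\|\nabla K(z)\|_2}>t(z)+\frac{a^2}2-\eta\Big\},
\]
and let $S_z=\emptyset$ for all other $z$. If $a$ is large, then lemma \ref{lem_half} applies to these half-spaces. The derivative of (\ref{eq_shell}) is at most $Ve^t$ for $t\ge0$, whence
\begin{equation}\label{eq_mass}
\frac1V\int\PP\{G\in S_z\}\,dz\le\int_\R e^t\,\PP\{aG_1-a^2/2+\eta>t\}\,dt=e^\eta.
\end{equation}
Let $W$ be uniform on $B(0)$ and independent of $G$, and let $Z=W-\tau G$. We claim that, for $a$ large and then $d$ large,
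\begin{equation}\label{eq_miss}
\frac1V\int\PP\{z+\tau G\in B(0),\ G\notin S_z\}\,dz=\PP\{G\notin S_Z\}\le\eta.
\end{equation}

The equality is a change of variables. For the inequality, move one derivative onto the density of $\xi_1$ to see that $v\mapsto\E\,\kappa(\xi_1-v)$ has second derivative $\E(\kappa'(\xi_1-v)\kappa'(\xi_1))$. This is continuous, grows polynomially, and equals $J$ at $0$. Thus, as $v\to0$, the remainder
\[
\kappa(\xi_1-vG_1)-\kappa(\xi_1)+vG_1\kappa'(\xi_1)
\]
has mean $(J/2+o(1))v^2$. Its second moment is $o(v^2)$ by dominated convergence. Chebyshev's inequality now gives, for each real $s$,
\begin{equation}\label{eq_lan}
\Lambda(s):=K\big(\xi-sG/\sqrt{Jd}\big)-K(\xi)=sN_d+s^2/2+o_{\mathrm p}(1),
\end{equation}
where $N_d=-\langle\nabla K(\xi),G\rangle/\sqrt{Jd}$ is asymptotically standard normal. The function $\Lambda(s)-sN_d$ is convex, so its one-sided derivatives lie between its difference quotients. It follows that (\ref{eq_lan}) and $\Lambda'(s)=N_d+s+o_{\mathrm p}(1)$ hold uniformly on bounded intervals.

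The density of $\xi$ depends only on $\|\xi\|_p$. We may therefore take $W=\varrho\xi$ with $\varrho=U^{1/d}d^{1/p}/\|\xi\|_p$, where $U$ is uniform on $[0,1]$ and independent of $(\xi,G)$. Since $\E|\xi_1|^p=1$, we have $\varrho=1+o_{\mathrm p}(1)$. By homogeneity,
\begin{align*}
t(Z)&=t(W)+\varrho^p\Lambda(a/\varrho)=t(W)+aN_d+a^2/2+o_{\mathrm p}(1),\\
-\langle\nabla K(Z),G\rangle/\sqrt{Jd}&=\varrho^{p-1}\Lambda'(a/\varrho)=N_d+a+o_{\mathrm p}(1).
\end{align*}
Also $\|\nabla K(Z)\|_2^2/(Jd)=1+o_{\mathrm p}(1)$. This follows from the law of large numbers, because $\E\sup_{|v|\le v_0}|\kappa'(\xi_1-vG_1)^2-\kappa'(\xi_1)^2|\to0$ as $v_0\to0$. As $t(W)<0$, the vector $G$ satisfies the inequality that defines $S_Z$ with probability tending to one. Finally, (\ref{eq_shell}) gives $\PP\{t(W)<-t\}\le e^{-t}$, so that
\[
\limsup_{d\to\infty}\PP\{t(Z)\notin[0,a^2]\}\le2\bar\Phi(a/4)+e^{-a^2/4}.
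\]
This proves (\ref{eq_miss}).

Now repeat the $M$ centers periodically with period $h$ in each coordinate, which can only increase the covered part of $Q$. Let $x$ be uniform on $Q$. By periodicity, the covered fraction is the probability that $x+\tau G$ lies in some $B(y)$. By (\ref{eq_miss}), the expected number of centers $y$ with $x+\tau G\in B(y)$ and $G\notin S_{x-y}$ is at most $\theta\eta$. Given $x$, only finitely many $S_{x-y}$ are nonempty. By (\ref{eq_mass}), the sum of their Gaussian measures has mean at most $\theta e^\eta$. Lemma \ref{lem_half} and Jensen's inequality show that the uncovered fraction is at least $\exp(-\theta e^\eta)-\eta-\theta\eta$, as required.
\end{proof}

\subsection{Interlude about the function \texorpdfstring{$\Psi$}{Psi}}\label{sect_psi}

To motivate the next definition, think of a cube on which $f$ is constant, so that every ball inside it has the same mass $m$. Choose $k$ with $b=2^km\in[1,2)$, and let $q_n$ be the conditional probability that $T>k+n$. The balls at leaves of depth $k+i$ then have total volume $b2^i(q_{i-1}-q_i)$ relative to the cube, and lemma \ref{lem_cover} limits what they can cover.

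\begin{definition}[feasible sequence]
For $b\in[1,2]$, a sequence $1=q_{-1}\ge q_0\ge q_1\ge\cdots$ is \emph{$b$-feasible} if
\begin{equation}\label{eq_feas}
q_n\ge e^{-\theta_n}\quad\text{for all }n\ge0,\qquad\text{where }\theta_n=\sum_{i=0}^nb2^i(q_{i-1}-q_i).
\end{equation}
\end{definition}

\begin{theorem}\label{thm_psi}
The minimum of $\log_2b+\sum_{n\ge0}q_n$ over $b$-feasible sequences is $\Psi(b)$. It is attained by $q_n=z_n/(b2^n)\le2^{-n}$, with $z_n$ from (\ref{eq_rec}). The function $\Psi$ is continuous on $[1,2]$, and $\Psi(1)=\Psi(2)$.
\end{theorem}

\begin{proof}[Proof of theorem \ref{thm_psi}]
For any positive sequence $(q_n)$ with $q_{-1}=1$, put $z_n=b2^nq_n$ and $s_n=\ell(b)+\sum_{i<n}(z_i-\ln2)$. Then $\theta_n=b+\sum_{i<n}z_i-z_n$, and the inequality in (\ref{eq_feas}) becomes $\ell(z_n)\le s_n$. It implies
\begin{equation}\label{eq_relax}
s_n\ge1,\quad s_{n+1}\ge F(s_n),\qquad\text{where }F(s)=s+\zeta(s)-\ln2=\ell(2\zeta(s)).
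\end{equation}
Exchanging the order of summation gives
\begin{equation}\label{eq_obj}
b\sum_{n\ge0}q_n=\sum_{n\ge0}2^{-n}z_n=\sum_{n\ge0}2^{-n}s_n-2s_0+2\ln2.
\end{equation}
We first minimize this subject only to (\ref{eq_relax}).

The function $\zeta$ is the inverse of a convex decreasing function, so $\zeta$ and $F$ are convex. Put $s^\star=\ell(3/4)=1.0376\ldots$ We have $\ell(3/2)=1.0945\ldots$ and $\ell(2)=1.3068\ldots$ Evaluating $\ell$ at $0.63$, $0.41$ and $0.4$ gives $\zeta(\ell(3/2))<0.63$ and $0.4<\zeta(\ell(2))<0.41$. These bounds at the two endpoints, with convexity, yield
\begin{equation}\label{eq_F}
F(s)<s^\star\qquad\text{for }\ell(3/2)\le s\le\ell(2).
\end{equation}
Since $F\ge1$ and $F(1)=\ell(2)$, convexity also shows that $F$ maps $[1,\ell(2)]$ into itself.

Let $\Omega(s)$ be the infimum of $\sum2^{-n}s_n$ under (\ref{eq_relax}) with $s_0=s$. The constraints are convex, so $\Omega$ is convex. It is bounded on $[1,\ell(2)]$ and satisfies
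\begin{equation}\label{eq_bellman}
\Omega(s)=s+\tfrac12\inf\{\Omega(s')\colon s'\ge F(s)\}.
\end{equation}
We locate its minimum by grouping the terms in pairs. With $z=\zeta(s)$, we have $2s+F(s)=4z-3\ln z-\ln2$, which is smallest at $z=3/4$. So every sequence obeying (\ref{eq_relax}) has
\[
2s_{2n}+s_{2n+1}\ge2s^\star+F(s^\star)\qquad\text{for all }n\ge0.
\]
Equality holds throughout for the sequence that alternates between $s^\star$ and $F(s^\star)=\ell(3/2)$. This sequence obeys (\ref{eq_relax}) because of (\ref{eq_F}). Thus $s^\star$ is a global minimizer of $\Omega$, and by convexity the infimum in (\ref{eq_bellman}) is attained at $\max\{s^\star,F(s)\}$. Iterating (\ref{eq_bellman}) shows that $s_{n+1}=\max\{s^\star,F(s_n)\}$ is optimal. This is the recursion (\ref{eq_rec}).

It remains to check that the corresponding $(q_n)$ is feasible. All $s_n$ lie in $[1,\ell(2)]$, and $s^\star+\ln2-1<3/4$. Hence $0.4<\zeta(s_n)\le z_n\le1$, which gives $\ell(z_n)\le s_n$ and $q_n\le2^{-n}$. For $n\ge1$ we have $s_n\ge s^\star$, so $z_n\le3/4<2z_{n-1}$ and $q_n<q_{n-1}$.

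The series (\ref{eq_Psi}) has continuous terms and converges uniformly. For $b=1$ we get $z_0=1$ and $s_1=\ell(2)$, whence $\Psi(1)=\Psi(2)$.
\end{proof}

\begin{remark}
For $3/2\le b\le2$, the numbers $z_1,z_2,\ldots$ alternate between $3/4$ and $2\ln2-3/4$, and (\ref{eq_feas}) is strict for even $n$. At every second depth, the optimal law halts less often than it could. In contrast, the tree of Knuth and Yao minimizes all the probabilities $\PP\{T>j\}$ at once.
\end{remark}

\begin{lemma}\label{lem_range}
We have $1.467<\min\Psi<1.472$ and $\max\Psi=\Psi(2)=\frac12+\frac73\ln2-\frac12\ln3$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem_range}]
A feasible sequence has $\sum_{n\ge0}2^{-n-1}\theta_n\le b$. Jensen's inequality with the weights $2^{-n-1}$ gives
\[
\sum_{n\ge0}q_n\ge\sum_{n\ge0}2^{-n-1}e^{(n+1)\ln2-\theta_n}\ge4e^{-b}.
\]
The derivative of $\log_2b+4e^{-b}$ has the sign of $1-4be^{-b}\ln2$. On $[1,2]$ it changes sign once, between $1.21$ and $1.22$, and the minimum value is $1.4677\ldots$ On the other hand, $\ell(2\ln2)=\ell(\ln2)>s^\star$. So for $b=2\ln2$ all $z_n$ equal $\ln2$, and $\Psi(b)=2+\log_2\ln2=1.4712\ldots$

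For the maximum, let $R(s)=\sum2^{-n}z_n$ for the recursion started at $s_0=s\in[1,\ell(2)]$. This is the minimum of (\ref{eq_obj}) under (\ref{eq_relax}). It is nonincreasing in $s$, because raising $s_0$ with the same $z_n$ preserves (\ref{eq_relax}). The alternating sequence gives $R(s^\star)=\frac12+\frac43\ln2=1.4241\ldots$ Then (\ref{eq_F}) gives
\[
R(s)=c-s\quad\text{on }[\ell(3/2),\ell(2)],\qquad c=1+\tfrac{11}3\ln2-\ln3=2.4429\ldots
\]
We distinguish three cases.
\begin{enumerate}
\item[(1)] If $b\ge3/2$, then $\Psi(b)=\log_2b-1+(c+\ln b)/b$. This increases on $[3/2,2]$, since $b/\ln2>c-1+\ln b$ there. Its last value is $\Psi(2)=(c+\ln2)/2$, the stated constant.
\item[(2)] If $b\le3/2$ and $\ell(b)\ge s^\star$, then $\Psi(b)\le\log_2b+R(s^\star)/b$. The right side increases for $b\ge1$ and is below $1.54$ at $b=3/2$.
\item[(3)] If $\ell(b)<s^\star$, then $b<2\ln2$ and $z_0=\zeta(\ell(b))>3/4$. Also $z_0\le1/b$, because $\ell(1/b)\le\ell(b)$. Since $s_1=\ell(2z_0)$, we get $R(\ell(b))=z_0+(c-s_1)/2=\Psi(2)+\frac12\ln z_0$. Therefore
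\[
b\big(\Psi(b)-\Psi(2)\big)\le\Big(\frac b{\ln2}-\frac12\Big)\ln b-(b-1)\Psi(2)\le(b-1)\Big(\frac32-\Psi(2)\Big)\le0.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{The lower bound}\label{sect_lower}

We prove more than the main theorem requires by letting the dimension and the accuracy vary together. From now on $d\to\infty$, possibly along a subsequence, and $f$, $\epsilon$ and $h$ depend on $d$ in such a way that
\begin{equation}\label{eq_A}
H(f)\text{ is finite},\qquad D_h\to0,\qquad d\epsilon/h\to0.
\end{equation}

We record what (\ref{eq_A}) implies in any norm. Put $I=-\log_2(Vf(X))$ and $I_h=-\log_2(Vf_h(X))$, so that $\E(I)=\mathcal L$. Pinsker's inequality gives $\int|f-f_h|\to0$. We have $\E(I_h-I)=D_h$ and $\E(I-I_h)^+\le(\log_2e)\int(f_h-f)^+$. Since $t\mapsto\Psi(2^t)$ is continuous and periodic, it follows that
\begin{equation}\label{eq_flat}
\E|I-I_h|\to0\qquad\text{and}\qquad\E\big|\Psi(Vf(X))-\Psi(Vf_h(X))\big|\to0.
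\end{equation}
For a cube $Q$ of the grid with $\mu(Q)>0$, put
\[
m_Q=\frac{V\mu(Q)}{h^d}\qquad\text{and}\qquad e_Q=\frac1{\mu(Q)}\int_Q|f-f_h|.
\]
Thus $m_Q$ is the value of $Vf_h$ on $Q$, and $m_Q<1$ for large $d$. Call $Q$ \emph{good} if $e_Q\le(\int|f-f_h|)^{1/2}$. By Markov's inequality, the good cubes have total mass $1-o(1)$. Finally, let $Q^\circ$ be the concentric cube of side $h-4\epsilon$. Then $|Q^\circ|/h^d\to1$, and every ball that meets $Q^\circ$ lies in $Q$.

\begin{theorem}\label{thm_lower}
Fix $1\le p<\infty$ and assume (\ref{eq_A}). For the $\ell_p$-norm,
\[
T^\star\ge\mathcal L+\E\,\Psi(Vf(X))-o(1).
\]
\end{theorem}

\begin{proof}[Proof of theorem \ref{thm_lower}]
Take any algorithm, coupled with $X$ as in lemma \ref{lem_tree}. For a good cube $Q$, choose the integer $k$ with $b=2^km_Q\in[1,2)$, and put $q_n=\PP\{T>k+n\mid X\in Q\}$ for $n\ge-1$.

At most $2^j\PP\{T=j,X\in Q\}$ leaves of depth $j$ have their ball inside $Q$. The total volume of such balls over all depths $j\le k+n$, divided by $h^d$, is therefore at most
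\[
\sum_{j\le k+n}2^jm_Q\PP\{T=j\mid X\in Q\}\le\theta_n':=1-q_{-1}+\sum_{i=0}^nb2^i(q_{i-1}-q_i).
\]
If $X\in Q^\circ$ and $T\le k+n$, then $X$ lies in one of these balls. Lemma \ref{lem_cover} gives
\begin{equation}\label{eq_approx}
q_n\ge e^{-\theta_n'}-\alpha_d-4d\epsilon/h-e_Q=e^{-\theta_n'}-o(1)\qquad\text{for all }n\ge-1.
\end{equation}
We claim that, uniformly over algorithms and good cubes,
\begin{equation}\label{eq_stable}
q_{-1}\ge1-o(1)\qquad\text{and}\qquad\log_2b+\sum_{n\ge0}q_n\ge\Psi(b)-o(1).
\end{equation}
Otherwise, take a sequence of examples that violate one of these bounds by a fixed amount, and pass to a subsequence along which $b$ and every $q_n$ converge. In the limit, (\ref{eq_approx}) gives $q_{-1}\ge e^{-(1-q_{-1})}$, which forces $q_{-1}=1$. The limiting sequence is then feasible. Theorem \ref{thm_psi}, Fatou's lemma and the continuity of $\Psi$ give a contradiction.

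On $Q$ we have $k=I_h+\log_2b$, so (\ref{eq_stable}) yields
\[
\E\big((T-I_h)\one\{T\ge k\}\mid X\in Q\big)=q_{-1}\log_2b+\sum_{n\ge0}q_n\ge\Psi(m_Q)-o(1).
\]
Let $A$ be the event that $X$ is in a good cube and $T$ is at least the corresponding $k$. Then $\PP\{A^c\}=o(1)$. Summing over good cubes and using (\ref{eq_flat}), we get
\[
\E\big((T-I)\one_A\big)\ge\E\,\Psi(Vf(X))-o(1).
\]
For the complement, (\ref{eq_piece}) gives $\E\,2^{I-T}\le\sum_u2^{-k_u}=1$. As $x^2\le2^{x+1}$ for $x\ge0$, the Cauchy--Schwarz inequality gives $\E\big((I-T)^+\one_{A^c}\big)\le\sqrt{2\PP\{A^c\}}=o(1)$. Combining the two estimates proves the theorem.
\end{proof}

\subsection{An algorithm based on random centers}\label{sect_upper}

We place the centers at random, as is classical in covering and coding. The difficulty is that every leaf must be filled exactly. Giving each point to the shallowest leaf that covers it would not do: when (\ref{eq_feas}) is strict, one depth would receive too much and the next too little. We mix several priority rules instead, by a special case of Edmonds' theorem on polymatroids \cite{Ed}.

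Fix $N$, and let $(q_n)$ be the optimal sequence of theorem \ref{thm_psi}. For the \emph{classes} $n=0,\ldots,N$, put $w_n=q_{n-1}-q_n$ and $\lambda_n=b2^nw_n\le2$. For a set $S$ of classes, $w(S)$ and $\lambda(S)$ denote sums over $S$. For an ordering $\omega$ of the classes, let $g_n^\omega=e^{-\lambda(S)}(1-e^{-\lambda_n})$, where $S$ is the set of classes that precede $n$.

\begin{lemma}\label{lem_mix}
There is a probability distribution on orderings under which the mean of $g_n^\omega$ is at least $w_n$ for every $n$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem_mix}]
Consider the polygonal line through $(0,0)$ and the points $(\theta_n,1-q_n)$, $0\le n\le N$. Its slopes $1/(b2^n)$ decrease, so every point $(\lambda(S),w(S))$ lies on or below it. By (\ref{eq_feas}), its vertices lie on or below the concave curve $1-e^{-\theta}$. Hence $w(S)\le1-e^{-\lambda(S)}$ for all $S$.

Given weights $c_n\ge0$, let $\omega$ list the classes by decreasing weight. Over each initial segment $S$ of $\omega$, the $g_n^\omega$ sum to $1-e^{-\lambda(S)}\ge w(S)$. Summation by parts gives $\sum c_ng_n^\omega\ge\sum c_nw_n$. The minimax theorem completes the proof.
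\end{proof}

\begin{algorithm}[H]
\caption{Decomposition of $\mu$ on a good cube $Q$}\label{alg_poisson}
\begin{algorithmic}[1]
\Require $\eta\in(0,1)$ and an integer $N$
\State Choose $k$ with $b=2^k(1-\eta)m_Q\in[1,2)$, and compute $\lambda_0,\ldots,\lambda_N$.
\State Let the centers of class $n$ form a Poisson process on $\R^d$ of intensity $\lambda_n/V$, independently for different $n$.
\State For each ordering $\omega$ and point $x$, find the first class that has a center in $B(x)$, if any. Share $x$ equally among the centers of that class in $B(x)$.
\State Let $\chi_y(x)$ be the share of center $y$, averaged over $\omega$ as in lemma \ref{lem_mix}.
\For{each class $n$ and each center $y\in Q^\circ$ of class $n$}
\If{$\int\chi_yf\ge2^{-k-n}$}
\State Scale the measure with density $\chi_yf$ down to a piece of depth $k+n$.
\EndIf
\EndFor
\State Decompose what remains of $\mu$ on $Q$ by procedure \ref{alg_greedy}.
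\end{algorithmic}
\end{algorithm}

The procedure is valid because $\chi_y$ vanishes outside $B(y)$ and $\sum_y\chi_y\le1$. The Poisson processes serve only to prove that a good tree exists. One realization is fixed in advance, so they consume no random bits.

\begin{theorem}\label{thm_upper}
Assume (\ref{eq_A}). For any sequence of norms with $\|\cdot\|\ge\|\cdot\|_\infty$,
\[
T^\star\le\mathcal L+\E\,\Psi(Vf(X))+o(1).
\]
\end{theorem}

\begin{proof}[Proof of theorem \ref{thm_upper}]
Fix $\eta$ and $N$. All error terms below are uniform over good cubes. By Mecke's formula \cite[chapter 4]{LP}, an expected sum over the centers of class $n$ is computed by inserting an extra center of that class at $y$ and integrating against $(\lambda_n/V)\,dy$. For such an inserted center, put $A_y=\int\chi_y/V$. Under the ordering $\omega$, its share of a point $x\in B(y)$ has mean $g_n^\omega/\lambda_n$. Lemma \ref{lem_mix} therefore gives
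\begin{equation}\label{eq_mean}
m_Q\,\E(A_y)\ge\frac{m_Q}{b2^n}=\frac{2^{-k-n}}{1-\eta}\ge(1+\eta)2^{-k-n}.
\end{equation}

Next we show that $A_y$ is concentrated. The variables $\chi_y(x)$ and $\chi_y(x')$ lie in $[0,1]$ and are independent given the Poisson points in $B(x)\cap B(x')$. Their covariance is thus at most the probability that there is such a point, which is at most $2(N+1)|B(x)\cap B(x')|/V$. Writing $B=B(0)$ and integrating over $x,x'\in B(y)$, we obtain
\begin{equation}\label{eq_var}
\operatorname{Var}(A_y)\le\frac{2(N+1)}{V^3}\int(\one_B*\one_B)^2\le2(N+1)\Big(\frac4{3\sqrt3}\Big)^d=o(1).
\end{equation}
The second inequality is Plancherel's identity together with Beckner's sharp Hausdorff--Young inequality \cite{Be}, which for these exponents reads $\int|\hat g|^4\le(4/(3\sqrt3))^d\big(\int|g|^{4/3}\big)^3$.

Give each center of class $n$ the nominal mass $2^{-k-n}$. The centers of class $n$ in $Q^\circ$ have expected total nominal mass
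\[
2^{-k-n}\lambda_n|Q^\circ|/V=\big((1-\eta)w_n+o(1)\big)\mu(Q).
\]
If such a center produces no piece, then
\[
m_QA_y<(1+\eta/2)2^{-k-n}\qquad\text{or}\qquad\int\chi_y|f-f_h|>(\eta/2)2^{-k-n}.
\]
By (\ref{eq_mean}), the first event puts $A_y$ at least $\eta(1-\eta)2^{-N-2}$ below its mean. By (\ref{eq_var}), it has probability $o(1)$. Since $\sum_y\chi_y\le1$, the centers of the second kind have total nominal mass at most $2e_Q\mu(Q)/\eta=o(\mu(Q))$. So the pieces of class $n$ have expected total mass $((1-\eta)w_n+o(1))\mu(Q)$. The remainder has expected mass $r\mu(Q)$, where
\[
r=1-(1-\eta)(1-q_N)+o(1)\le\eta+2^{-N}+o(1).
\]

A piece of class $n$ has depth $\log_2(1/m_Q)+\log_2(b/(1-\eta))+n$. Apply corollary \ref{cor_cube} to the remainder and take expectations, using the concavity of $x\log_2(1/x)$. With $\mu_Q$ the restriction of $\mu$ to $Q$, this gives
\[
\frac{C(\mu_Q)}{\mu(Q)}-\log_2\frac1{m_Q}\le\sum_{n=0}^Nw_n\Big(n+\log_2\frac b{1-\eta}\Big)+r\Big(\log_2\frac1r+2\Big)+o(1).
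\]
Since $\sum_{n=0}^Nnw_n\le\sum_{n\ge0}q_n$, the sum on the right is at most $\Psi((1-\eta)m_Q)-\log_2(1-\eta)$. Now $\eta$ can be arbitrarily small, $N$ can be arbitrarily large, and $\Psi(2^t)$ is uniformly continuous. Hence, uniformly over good cubes,
\[
C(\mu_Q)\le\mu(Q)\big(\log_2(1/m_Q)+\Psi(m_Q)+o(1)\big).
\]
On the other cubes, which have total mass $o(1)$, corollary \ref{cor_cube} gives the same bound with $2$ in place of $\Psi(m_Q)$. Summing over all cubes yields $T^\star\le\E(I_h)+\E\,\Psi(Vf_h(X))+o(1)$, and (\ref{eq_flat}) ends the proof.
\end{proof}

\begin{proof}[Proof of the main theorem]
Let $\delta_d$ be the supremum over $f$ of the upper limit in the statement. It is finite by (\ref{eq_plus2}) and (\ref{eq_renyi}). Suppose that $\delta_d>\eta>0$ for infinitely many $d$. For each such $d$, choose a density whose upper limit exceeds $\eta$. By (\ref{eq_renyi}), choose $h$ with $D_h\le1/d$. Then choose $\epsilon\le h/d^2$ with $|T^\star-\mathcal L-\E\,\Psi(Vf(X))|>\eta$. This sequence satisfies (\ref{eq_A}) and contradicts theorem \ref{thm_lower} or theorem \ref{thm_upper}. Thus $\delta_d\to0$. The bounds on $\Psi$ are lemma \ref{lem_range}.
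\end{proof}

\begin{remark}
For the uniform density on $[0,1]^d$, the correction is $\Psi(V)$, which runs through all values of $\Psi$ infinitely often as $\epsilon\to0$. In the limit of the main theorem, $\min\Psi$ is therefore the largest constant that can be added to (\ref{eq_DG}), and $1.5680\ldots$ is the smallest constant that gives an upper bound.
\end{remark}

\section{Conclusion and further research}

For finite $p$, the optimal number of random bits is now known at high accuracy and in high dimension. In all other cases, theorem \ref{thm_two} characterizes it to within two bits. The following questions are not answered here.
\begin{enumerate}
\item How fast does $\delta_d$ tend to zero, and what is the exact correction in a fixed dimension, for example in the Euclidean plane?
\item What happens when $p$ grows with $d$, so that the balls approach cubes?
\item If the error per coordinate stays fixed, then (\ref{eq_A}) generally fails. For lossy codes, Fan \cite{Fa} determined the logarithmic term in that regime. What is the constant term for sampling?
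\item Can the optimum be approached by an algorithm whose running time is polynomial in $d$?
\end{enumerate}

\end{document}
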